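# How many copulas are needed to attain the bounds on an order statistic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Sun and Wang (2026) attain the sharp distribution bounds for the $k$-th smallest of $n$ risks with explicit copulas that depend on the marginals. We determine how small a family of copulas can be if, for all marginals, one of its members must come within $\varepsilon$ of the sharp bound. Let $n\ge3$. For the worst case of the maximum, the least size lies between $(c/\varepsilon)^{\lfloor (n-1)/2\rfloor}$ and $(c'/\varepsilon)^{\lfloor (n-1)/2\rfloor}$, with absolute constants $c,c'>0$. For fixed $n$ and $2\le k\le n-1$, the least size for the distribution bounds at individual thresholds has order $\varepsilon^{-\lceil n/2\rceil}$. For the same ranks and marginals on $[0,1]$, the least size for the mean or Expected Shortfall is $\exp(\Theta(1/\varepsilon))$, even when the marginals are nearly uniform. Thus, among Lipschitz families with bounded parameter sets, the number of parameters in the known constructions can be halved, up to rounding, and no further. No such family solves the mean problem at an intermediate rank for all marginals. We also show that a random vector with continuous marginals is $\mathbf p$-tail counter-monotonic on a subset of the simplex of dimension at most $\lfloor n/2\rfloor$, and that this bound is sharp.

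**Keywords**: order statistics, dependence uncertainty, tail counter-monotonicity, covering numbers, Expected Shortfall.

## 1 Introduction

Some multi-marginal optimal transport problems are solved by one copula for all marginals. For instance, comonotonicity always makes the maximum of $n$ risks stochastically smallest. When there is no such copula, one looks for a small explicit family that always contains an optimizer. In risk management, such a family is a list of stress scenarios that can be fixed before the marginals are estimated.

Lin, Sun and Wang (2026), henceforth LSW, construct families of this kind for the $k$-th smallest component $X_{(k)}$ of a random vector $(X_1,\dots,X_n)$. Their $\mathbf p$-tail counter-monotonic couplings, indexed by a simplex of dimension $n-1$, give the stochastically largest maximum. Their layered couplings, indexed by $[0,1]^n$, attain the sharp bound on $\mathbb P(X_{(k)}\le t)$ at a given threshold. For the mean and Expected Shortfall (ES) at intermediate ranks with unequal marginals, they give sharpness conditions and linear programs, but no comparable family. We ask how far these constructions can be improved.

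- (a) On how large a set of parameters can a single copula be optimal?
- (b) How many copulas are needed to come within $\varepsilon$ of the distribution bounds for all marginals?
- (c) Can a richer parametric family solve the mean and ES problems at intermediate ranks?

The table gives the order of the least number of copulas for fixed $n\ge3$ as $\varepsilon\downarrow0$. For the opposite bounds, replace $k$ by $n-k+1$.

| Rank | Largest $\mathbb P(X_{(k)}\le t)$ | Smallest $\mathbb E[X_{(k)}]$, marginals on $[0,1]$ |
|---|---|---|
| $k=1$ | $\varepsilon^{-\lfloor (n-1)/2\rfloor}$ | $\varepsilon^{-\lfloor (n-1)/2\rfloor}$ |
| $2\le k\le n-1$ | $\varepsilon^{-\lceil n/2\rceil}$ | $\exp(\Theta(1/\varepsilon))$ |
| $k=n$ (classical) | $1$ | $1$ |

First, we treat the best case of the minimum, which is equivalent to the worst case of the maximum. Here our bounds are uniform in $n$ (Theorem 1). One copula suffices for accuracy $1/e$, while any smaller fixed error requires exponentially many in $n$ (Proposition 2).

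Second, on the parameter regions specified in Section 5, the set where one copula is optimal has dimension at most $\lfloor n/2\rfloor$. The bound is sharp and has a version for approximate optimality (Theorem 2). It yields the exponent $\lceil n/2\rceil$ for intermediate ranks (Theorem 3).

Third, the exponential entry in the table holds for every distortion risk measure with a Lipschitz distortion (Theorem 4). The lower bound uses marginals that admit a stochastically extremal coupling and all have the same optimal value. Hence the answer to (c) is negative for Lipschitz families with bounded parameter sets (Corollary 2). Our lower bounds concern families chosen before the marginals. They do not concern the cost of computing an optimizer for given marginals.

Section 2 sets up the problem and constructs the copulas used for the polynomial upper bounds. Section 3 treats the extreme ranks. Section 4 proves a counting lemma, which Section 5 applies to intermediate ranks. Section 6 treats risk measures, and Section 7 concludes.

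**Related literature.** The sharp bound at one threshold goes back to Rüger (1978), and the worst case of the maximum to Lai and Robbins (1976). Rychlik (1995) and LSW study attainment at all thresholds by one coupling. These results allow the coupling to depend freely on the marginals. We know of no earlier bounds on the growth rate of the least number of copulas required.

For the maximum, question (a) concerns the lower Fréchet–Hoeffding bound. For $n\ge3$ this bound is not a copula, although a copula can match it at any given point (Nelsen, 2006, Section 2.10). Lux and Papapantoleon (2017) find the same failure for improved bounds, and Ahn and Fuchs (2020) study minimal copulas in the absence of a least one. Corollary 1 measures this failure by a dimension.

Three ideas in the proofs come from computer science. Our pairing of coordinates is the device of two stacks growing toward each other (Knuth, 1997, Section 2.2.2). The encoding in Theorem 1 is modelled on the coding lemma of Paturi, Pudlák and Zane (1999). The last step of Lemma 2 is the sampling argument of Katz and Trevisan (2000) for locally decodable codes.

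## 2 Paired layered copulas

Except in Section 4, we assume $n\ge3$. Write $[n]=\{1,\dots,n\}$, $\Delta_n=\{\mathbf p\in[0,1]^n:\sum_ip_i=1\}$ and $\Gamma_N=\{0,1/N,\dots,1\}$. Given a copula $C$, let $\mathbf U\sim C$ and
$$S(\mathbf p)=\sum_{i=1}^n\mathbf 1_{\{U_i\le p_i\}}.$$
For marginals $\mathbf F=(F_1,\dots,F_n)$, put $X_i^C=F_i^{-1}(U_i)$. Every joint law with these marginals arises from some $C$, and
$$\mathbb P(X^C_{(k)}\le t)=\mathbb P\big(S(\mathbf F(t))\ge k\big).$$
The maximum of $\mathbb P(S(\mathbf p)\ge k)$ over all copulas is
$$b_k(\mathbf p)=\max\Big\{b\in[0,1]:\sum_{i}(p_i\wedge b)\ge kb\Big\}=1\wedge\min_{J\subseteq[n],\,|J|<k}\frac{\sum_{i\notin J}p_i}{k-|J|};\tag{1}$$
see Rüger (1978) and LSW (Lemma 1 and Proposition 10).

**Definition 1.** The *defect* of $C$ at $\mathbf p$ is $\delta_k(C,\mathbf p)=b_k(\mathbf p)-\mathbb P(S(\mathbf p)\ge k)$. We denote by $M_{n,k}(\varepsilon)$ the least size of a family $\mathcal C$ of copulas such that every $\mathbf p\in[0,1]^n$ satisfies $\delta_k(C,\mathbf p)\le\varepsilon$ for some $C\in\mathcal C$.

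Both terms of the defect are increasing and 1-Lipschitz in each $p_i$. Hence the defect is 1-Lipschitz for the $\ell^1$ norm. Comonotonicity gives $M_{n,n}(\varepsilon)=1$. Replacing each $U_i$ by $1-U_i$ shows that the corresponding number for the lower bound on $\mathbb P(X_{(k)}\le t)$ is $M_{n,n-k+1}(\varepsilon)$.

LSW attain (1) by folding $n$ consecutive intervals into $k$ layers. We modify their construction by letting two coordinates share one interval and fill it from opposite ends. The copula then does not depend on where they meet.

Let $h=\lceil n/2\rceil$ and $\Theta_k=\{\mathbf w\in[0,\infty)^h:\sum_jw_j\le k\}$. For $\mathbf w\in\Theta_k$, put $s_0=0$, $s_j=w_1+\dots+w_j$ and $b=s_h/k$. Let $V$ be uniform on $[0,1)$. On $\{V\ge b\}$ set $U_i=V$ for all $i$. On $\{V<b\}$ set
$$U_{2j-1}=(V-s_{j-1})\bmod b,\qquad U_{2j}=(s_j-V)\bmod b,\qquad j\in[h],$$
omitting $U_{n+1}$ when $n$ is odd. Each $U_i$ is uniform. We write $C_{\mathbf w}$ for the resulting copula, with $k$ understood. The *pair sums* of $\mathbf q\in[0,1]^n$ are $(q_{2j-1}+q_{2j})_{j\in[h]}$, where $q_{n+1}=0$.

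**Proposition 1.** *Let $k\in[n]$.*

*(i) Let $b\in[0,1]$, and let $\mathbf q\in[0,b]^n$ have total $kb$ and pair sums $\mathbf w$. Under $C_{\mathbf w}$, we have $S(\mathbf q)=k\mathbf 1_{\{V<b\}}$ almost surely.*

*(ii) Every $\mathbf p\in[0,1]^n$ satisfies $\delta_k(C_{\mathbf w},\mathbf p)=0$ for some $\mathbf w\in\Theta_k$.*

*(iii) The map $\mathbf w\mapsto C_{\mathbf w}$ is Lipschitz for the supremum norm.*

*Proof.* (i) We may assume $b>0$. Up to null sets, the events $\{U_{2j-1}\le q_{2j-1}\}$ and $\{U_{2j}\le q_{2j}\}$ say that $V$ lies in the image modulo $b$ of $[s_{j-1},s_{j-1}+q_{2j-1})$ and of $[s_j-q_{2j},s_j)$, respectively. These intervals have length at most $b$ and partition $[0,kb)$. Thus each point of $[0,b)$ lies in exactly $k$ images.

(ii) Let $b=b_k(\mathbf p)$. By (1), there is $\mathbf q$ with $0\le q_i\le p_i\wedge b$ and total $kb$. Apply (i) and $S(\mathbf p)\ge S(\mathbf q)$.

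(iii) The event $\{U_{2j-1}\le u\}$ says that either $b\le V\le u$ or
$$V\in[0,b)\cap\bigcup_{l=-1}^{k}[s_{j-1}-lb,\ s_{j-1}-lb+u].$$
For $U_{2j}$, the intervals are $[s_j-lb-u,\ s_j-lb]$. All endpoints are Lipschitz in $\mathbf w$, uniformly in $u$, and the claim follows. ∎

## 3 The minimum and the maximum

We work with $k=1$. By reflection, the results also describe the worst case of the maximum.

**Lemma 1.** *Let $\mathbf p^*\in\Delta_n$ and $\mathbf p\in[0,1]^n$. If $\mathbf p\le\mathbf p^*$ or $\mathbf p\ge\mathbf p^*$ componentwise, then $\delta_1(C,\mathbf p)\le\delta_1(C,\mathbf p^*)$.*

*Proof.* Where $\sum_ip_i\le1$, the defect is $\mathbb E[(S(\mathbf p)-1)_+]$, which is increasing in $\mathbf p$. Where $\sum_ip_i\ge1$, it is $\mathbb P(S(\mathbf p)=0)$, which is decreasing. ∎

Given marginals, let $\tau=\inf\{t:\sum_iF_i(t)\ge1\}$ and choose $\mathbf p^*\in\Delta_n$ between $\mathbf F(\tau-)$ and $\mathbf F(\tau)$, as in Section 3 of LSW. Every $\mathbf F(t)$ is comparable with $\mathbf p^*$. Therefore it suffices to consider $\mathbf p\in\Delta_n$ in the definition of $M_{n,1}(\varepsilon)$. Moreover, this number is unchanged if one member of the family must serve all thresholds simultaneously.

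**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $n\ge3$ and $\varepsilon\in(0,1)$,*
$$\Big(\frac c\varepsilon\Big)^{\lfloor (n-1)/2\rfloor}\le M_{n,1}(\varepsilon)\le\Big(\frac{4e}\varepsilon\Big)^{\lfloor (n-1)/2\rfloor}.$$

*Proof.* Note that $h-1=\lfloor(n-1)/2\rfloor\ge1$.

*The upper bound.* Let $N=\lceil h/\varepsilon\rceil$ and take the copulas $C_{\mathbf w}$ with $\mathbf w\in\Delta_h\cap\Gamma_N^h$. Since $N+h-1\le4(h-1)/\varepsilon$, their number is at most $\binom{N+h-1}{h-1}\le(4e/\varepsilon)^{h-1}$.

Let $\mathbf p\in\Delta_n$ have pair sums $\mathbf v$. Choose such a $\mathbf w$ with $w_j\ge\lfloor Nv_j\rfloor/N$ for all $j$. Then $\sum_j(w_j-v_j)_+=\sum_j(v_j-w_j)_+\le\varepsilon$. Hence some $\mathbf q\in\Delta_n$ with pair sums $\mathbf w$ satisfies $\sum_i(q_i-p_i)_+\le\varepsilon$. Proposition 1(i) gives $S(\mathbf q)=1$ under $C_{\mathbf w}$, so $\mathbb P(S(\mathbf p)=0)\le\varepsilon$.

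*The lower bound.* Now let $N=\lfloor n/\varepsilon\rfloor$, so that $\varepsilon\le n/N$. Fix a copula $C$. We bound the number of nonnegative integer vectors $\mathbf x$ with
$$\sum_ix_i=N,\qquad\mathbb P(S(\mathbf x/N)=0)\le n/N.\tag{2}$$
Put $A_i(a)=\{U_i\le a/N\}$. For $a\in[N+1]$, call $D_i(a)=A_i(a)\setminus A_i(a-1)$ a *cell*. A cell $D$ is *$\theta$-covered* by an event $B$ if $\mathbb P(D\cap B)\ge\theta\,\mathbb P(D)$. The cell $D_i(N+1)$ is null, so it is $\theta$-covered by every event. All other cells have probability $1/N$.

(a) We first enlarge $\mathbf x$. For $i=1,\dots,n$ in turn, let $y_i$ be the least integer $a>x_i$ such that $D_i(a)$ is $\frac12$-covered by
$$B_i=\bigcup_{j<i}A_j(y_j)\cup\bigcup_{j>i}A_j(x_j).$$
The events $D_i(a)\setminus B_i$ with $i\in[n]$ and $x_i<a<y_i$ are pairwise disjoint. Each has probability above $1/(2N)$ and lies in $\{S(\mathbf x/N)=0\}$. Thus
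$$\sum_i(y_i-x_i-1)\le2n.\tag{3}$$
Let $S'=\sum_i\mathbf 1_{A_i(y_i)}$. Then $\mathbb E[S']\le1+3n/N$ and $\mathbb P(S'\ge1)\ge1-n/N$. Consequently,
$$\sum_i\mathbb P\Big(A_i(y_i)\cap\bigcup_{j\ne i}A_j(y_j)\Big)=\mathbb E\big[S'\mathbf 1_{\{S'\ge2\}}\big]\le2\,\mathbb E[(S'-1)_+]\le\frac{8n}N.\tag{4}$$

(b) Next, we encode $\mathbf x$. Each cell $D_i(y_i)$ is $\frac14$-covered by $B_i^-=\bigcup_{j<i}A_j(y_j)$ or by $B_i^+=\bigcup_{j>i}A_j(y_j)$. Choose a sign $\sigma$ and a set $I$ of $h$ indices such that $D_i(y_i)$ is $\frac14$-covered by $B_i^\sigma$ for all $i\in I$.

For $i\in I$, let $\ell_i$ count the $a<y_i$ for which $D_i(a)$ is $\frac14$-covered by $B_i^\sigma$. Each such cell contributes at least $1/(4N)$ to the $i$-th term of (4). Hence $\sum_{i\in I}\ell_i\le32n$. Record
$$\sigma,\qquad I,\qquad(\ell_i)_{i\in I},\qquad(y_i-x_i-1)_{i\in[n]},\qquad(x_i)_{i\notin I}.$$
This record determines $\mathbf y$, and hence $\mathbf x$. To see this, visit the indices in increasing order if $\sigma=-$, and in decreasing order otherwise. For $i\notin I$, the record gives $y_i$ directly. For $i\in I$, the event $B_i^\sigma$ is already known, and $D_i(y_i)$ is the $(\ell_i+1)$-th cell of coordinate $i$ that it $\frac14$-covers.

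(c) Finally, we count records. There are $\binom{s+r}{r}\le2^{s+r}$ nonnegative integer vectors of length $r$ with sum at most $s$. By (3) and step (b), the first four items take at most $2\cdot2^n\cdot2^{33n}\cdot2^{3n}\le2^{38n}$ values. With $f=\lfloor n/2\rfloor\ge n/3$, the last item takes at most
$$\binom{N+f}{f}\le(4e/\varepsilon)^f\le2^{2n}\varepsilon^{-f}$$
values. So at most $2^{40n}\varepsilon^{-f}$ vectors satisfy (2).

The set $\Delta_n\cap\Gamma_N^n$ has $\binom{N+n-1}{n-1}\ge\varepsilon^{-(n-1)}$ points. Therefore $M_{n,1}(\varepsilon)\ge2^{-40n}\varepsilon^{-(h-1)}$. Since $n\le4(h-1)$, we may take $c=2^{-160}$. ∎

We have not optimized $c$. The next result finds the exact accuracy at which exponential growth in $n$ begins. Its first assertion is the familiar correlation gap estimate (Agrawal et al., 2012).

**Proposition 2.** *If $\varepsilon\ge1/e$, then $M_{n,1}(\varepsilon)=1$. For each fixed $\varepsilon\in(0,1/e)$, we have $\log M_{n,1}(\varepsilon)=\Theta(n)$ as $n\to\infty$.*

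*Proof.* On $\Delta_n$, the independence copula has defect $\prod_i(1-p_i)\le1/e$. For $\varepsilon<1/e$, Theorem 1 gives the upper bound.

For the lower bound, put $\theta=(1/e-\varepsilon)/3$ and $r=\lfloor\theta n\rfloor$. Draw $r$ indices independently and uniformly from $[n]$. Set $p_i=1/r$ if $i$ is drawn and $p_i=0$ otherwise. Then $\sum_ip_i\le1$, and counting coinciding pairs of draws gives $\mathbb E[\sum_ip_i]\ge1-\theta$.

Fix $C$ and let $Q=n^{-1}\sum_i\mathbf 1_{\{U_i\le1/r\}}$, which has mean $1/r$. For large $n$, Jensen's inequality gives
$$\mathbb E[\delta_1(C,\mathbf p)]\ge\mathbb E[(1-Q)^r]-\theta\ge(1-1/r)^r-\theta\ge\varepsilon+\theta.$$
Changing one draw changes the defect by at most $2/r$. By the bounded differences inequality, the defect is at most $\varepsilon$ with probability at most $\exp(-\theta^2r/2)$. A union bound gives $M_{n,1}(\varepsilon)\ge\exp(\theta^2r/2)$. ∎

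## 4 Technical tool: Counting approximate covers

The proof of Theorem 1 relies on the events being nearly disjoint. At intermediate ranks they overlap, and we use instead that $S(\mathbf p)$ is a multiple of $k$ with high probability. The next lemma bounds the number of grid points at which such a congruence can hold.

**Lemma 2.** *For integers $n\ge0$ and $L\ge1$, there is a constant $K(n,L)$ with the following property. Let $U_1,\dots,U_n$ be standard uniform and let $Z$ be integer-valued, with an arbitrary joint law. For every prime $\pi$ and every $N\ge1$, the set*
$$T=\big\{\mathbf x\in\Gamma_N^n:\ \mathbb P\big(S(\mathbf x)\not\equiv Z\ (\mathrm{mod}\ \pi)\big)\le L/N\big\}$$
*has at most $K(n,L)(N+1)^{\lfloor n/2\rfloor}$ elements.*

*Proof.* We use induction on $n$. For $n=0$, take $K=1$. For $n=1$ and $x<x'$ in $T$, at least one of the two congruences fails on $\{x<U_1\le x'\}$. Hence $x'-x\le2L/N$, and $|T|\le2L+1$.

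Let $n\ge2$ and $T\neq\varnothing$. Regard $\mathbf x\in T$ as an edge of a hypergraph, with vertices $(1,x_1),\dots,(n,x_n)$. If two coordinates are fixed, their indicators can be absorbed into $Z$. By induction, any two distinct vertices therefore share at most
$$D=K(n-2,L)(N+1)^{\lfloor n/2\rfloor-1}$$
edges.

Choose a nonempty $T'\subseteq T$ maximizing $d=|T'|/v$, where $v$ is the number of vertices used by $T'$. From now on, edges and vertices are those of $T'$. Every vertex lies in at least $d$ edges, since otherwise deleting its edges would increase the ratio.

Put $B=12n^2L$ and $\beta=1/(24nB)$. Choose $\lambda\ge1/\beta$, depending only on $n$ and $L$, such that
$$(1-\beta^{n-1})^{\lambda/(2n)}\le\beta.\tag{5}$$
Since $|T|\le dn(N+1)$, it suffices to prove $d\le\lambda D$. Suppose that $d>\lambda D$. Counting the edges through one vertex gives $v\ge d/D>\lambda$. We reach a contradiction in three steps.

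(a) We first turn most edges into exact linear relations. After relabelling, coordinate 1 has at least $v/n$ vertices, which we identify with their values in $\Gamma_N$. Starting from the smallest, form consecutive blocks $P_1,Q_1,\dots,P_s,Q_s$ of $B$ vertices each, where
$$s=\lfloor v/(2nB)\rfloor\ge v/(3nB)=8\beta v.$$
The intervals $J_r=(\min P_r,\min Q_r]$ are disjoint and have length at least $B/N$.

For each $r\in[s]$, draw $(\mathbf u^r,z^r)$ from the law of $(\mathbf U,Z)$ conditional on $U_1\in J_r$. Define vectors over the field $\mathbb F_\pi$ by
$$\phi(i,a)=\big(\mathbf 1_{\{u_i^r\le a\}}\big)_{r\in[s]},\qquad\mathbf z=(z^r)_{r\in[s]}.$$
Call an edge $\mathbf x$ *exact* if $\sum_i\phi(i,x_i)=\mathbf z$. The probability that it is not exact is at most
$$\frac NB\sum_{r=1}^s\mathbb P\big(S(\mathbf x)\not\equiv Z\ (\mathrm{mod}\ \pi),\ U_1\in J_r\big)\le\frac LB.$$
Fix a draw for which at most $Ldv/B$ edges are not exact. Call a vertex *good* if it lies in at least $d/2$ exact edges. Let $H$ be the span of the vectors $\phi(i,a)$ of the good vertices.

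(b) We show that $\dim H\ge4\beta v$. A vertex that is not good lies in more than $d/2$ inexact edges. There are thus at most $2nLv/B$ such vertices. They can fill at most $2nLv/B^2=4\beta v$ of the blocks $Q_r$, so at least $4\beta v$ of these blocks contain a good vertex.

For $a\in Q_r$, the vector $\phi(1,a)$ consists of $r$ ones followed by zeros. Such vectors are linearly independent for distinct $r$, which proves the claim.

(c) We show that $\dim H<3\beta v$. Fix a good vertex. It lies in more than $\lambda D/2$ exact edges. Each of them shares a further vertex with at most $(n-1)D$ of them, itself included. We can therefore select greedily at least $\lambda/(2n)$ of these edges that meet only in the fixed vertex.

Mark each vertex independently with probability $\beta$. Call a good vertex *recovered* if one of its exact edges has all of its other vertices marked. The vector of a recovered vertex lies in the span of $\mathbf z$ and the vectors of the marked vertices. By the selection above and (5), a good vertex fails to be recovered with probability at most $\beta$.

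Hence, for some marking, the marked vertices and the unrecovered good vertices together number at most $2\beta v$. Their vectors and $\mathbf z$ span a space containing $H$. Since $\beta v>1$, we get $\dim H\le2\beta v+1<3\beta v$. This contradicts step (b). ∎

## 5 Distribution bounds for intermediate ranks

For $2\le k\le n-1$, define
$$R_k=\Big\{\mathbf p\in[0,1]^n:\ k\max_ip_i\le\sum_ip_i\le k\Big\}.$$
This set contains a neighbourhood of $(1/n,\dots,1/n)$, so it has positive volume. On $R_k$, formula (1) gives $b_k(\mathbf p)=\mathbb E[S(\mathbf p)]/k$. Hence
$$k\,\delta_k(C,\mathbf p)=\mathbb E\big[S(\mathbf p)-k\mathbf 1_{\{S(\mathbf p)\ge k\}}\big]\ge\mathbb P\big(S(\mathbf p)\notin\{0,k\}\big),\qquad\mathbf p\in R_k.\tag{6}$$
For $k=1$, we set $R_1=\Delta_n$. There $\mathbb E[S(\mathbf p)]=1$, so
$$2\,\delta_1(C,\mathbf p)=\mathbb E|S(\mathbf p)-1|\ge\mathbb P(S(\mathbf p)\ne1).\tag{7}$$

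**Theorem 2.** *Let $1\le k\le n-1$. There is a constant $K_n$ such that, for every copula $C$ and every $\varepsilon\in(0,1)$, the set $\{\mathbf p\in R_k:\delta_k(C,\mathbf p)\le\varepsilon\}$ can be covered by at most $K_n\varepsilon^{-\lfloor n/2\rfloor}$ cubes of side $\varepsilon$. In particular, $\{\mathbf p\in R_k:\delta_k(C,\mathbf p)=0\}$ has Hausdorff dimension at most $\lfloor n/2\rfloor$. Some copula attains this dimension.*

*Proof.* Let $N=\lceil1/\varepsilon\rceil$, so that $1/N\le\varepsilon\le2/N$. Take $\mathbf p$ in the first set and round it down to $\mathbf x\in\Gamma_N^n$. Then $\mathbb P(S(\mathbf x)\ne S(\mathbf p))\le n/N$.

For $k\ge2$, let $\pi$ be a prime divisor of $k$ and let $Z=0$. For $k=1$, let $\pi=2$ and $Z=1$. By (6) or (7), $\mathbf x$ belongs to the set $T$ of Lemma 2 with $L=3n$. This gives the cover, and hence the dimension bound.

For sharpness, let $\mathbf w$ be the pair sums of $(k/n,\dots,k/n)$. The vectors in $[0,1]^n$ with these pair sums form a subset of $R_k$ of dimension $\lfloor n/2\rfloor$. By Proposition 1(i) with $b=1$, the copula $C_{\mathbf w}$ has zero defect on this subset. ∎

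LSW call $\mathbf X$ *$\mathbf p$-tail counter-monotonic* if its components have disjoint upper tail events of probabilities $p_1,\dots,p_n$. They show that any one $\mathbf p\in\Delta_n$ is compatible with all marginals, whereas requiring every $\mathbf p\in\Delta_n$ forces pairwise counter-monotonicity (their Proposition 4 and Theorem 1). The next result measures how much of the simplex is available for continuous marginals.

**Corollary 1.** *If $\mathbf X$ has continuous marginals, then the set of $\mathbf p\in\Delta_n$ for which $\mathbf X$ is $\mathbf p$-tail counter-monotonic has Hausdorff dimension at most $\lfloor n/2\rfloor$. For any continuous marginals, some coupling attains this dimension.*

*Proof.* Put $U_i=1-F_i(X_i)$. The upper tail event of $X_i$ with probability $p_i$ is almost surely $\{U_i\le p_i\}$. For $\mathbf p\in\Delta_n$, these events are almost surely disjoint exactly when $\mathbb P(S(\mathbf p)=0)=0$. Every copula can occur as the law of $\mathbf U$, so Theorem 2 with $k=1$ gives both claims. ∎

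**Theorem 3.** *Let $2\le k\le n-1$. There are constants $c_n,c_n'>0$ such that, for all $\varepsilon\in(0,1)$,*
$$c_n\,\varepsilon^{-\lceil n/2\rceil}\le M_{n,k}(\varepsilon)\le c_n'\,\varepsilon^{-\lceil n/2\rceil}.$$

*Proof.* By Theorem 2, the part of $R_k$ on which one copula has defect at most $\varepsilon$ has volume at most $K_n\varepsilon^{\lceil n/2\rceil}$. Since $R_k$ has positive volume, the lower bound follows.

For the upper bound, let $N=\lceil(n+1)/\varepsilon\rceil$. Round $\mathbf p\in[0,1]^n$ down to $\mathbf x\in\Gamma_N^n$, and round $b_k(\mathbf x)$ down to $b\in\Gamma_N$. Then $b\ge b_k(\mathbf p)-\varepsilon$.

The function $a\mapsto\sum_i(x_i\wedge a)-ka$ is concave and is nonnegative at $0$ and at $b_k(\mathbf x)$. It is therefore nonnegative at $b$. Hence some $\mathbf q\in\Gamma_N^n$ has $q_i\le x_i\wedge b$ and total $kb$. Let $\mathbf w$ be its pair sums. Proposition 1(i) gives $\delta_k(C_{\mathbf w},\mathbf p)\le\varepsilon$, and there are at most $(2N+1)^h$ possible vectors $\mathbf w$. ∎

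## 6 Risk measure bounds for intermediate ranks

Let $g:[0,1]\to[0,1]$ be a Lipschitz distortion, that is, an increasing function with $g(0)=0$, $g(1)=1$ and a finite Lipschitz constant $L_g$. For $Y$ with values in $[0,1]$, put
$$\rho_g(Y)=\int_0^1g(\mathbb P(Y>t))\,\mathrm dt.$$
The choice $g(u)=u$ gives the mean, and $g(u)=1\wedge(u/\alpha)$ gives $\mathrm{ES}_\alpha$ for $\alpha\in(0,1)$. For marginals on $[0,1]$, consider
$$\inf_C\rho_g(X^C_{(k)})\qquad\text{and}\qquad\sup_C\rho_g(X^C_{(k)}).\tag{8}$$
A family of copulas is *$\varepsilon$-optimal* for one of these problems on a class of marginals if, for each $\mathbf F$ in the class, some member comes within $\varepsilon$ of the optimal value.

**Remark 1.** For the infimum with $k=1$, Lemma 1 shows that $M_{n,1}(\varepsilon/L_g)$ copulas suffice. For the mean, the least number is exactly $M_{n,1}(\varepsilon)$. Indeed, Bernoulli marginals with $\mathbb P(X_i=0)=p_i$ make the error of $C$ equal to $\delta_1(C,\mathbf p)$.

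For $\gamma\in(0,1/n]$, let $\mathcal U_\gamma$ consist of the marginals on $[0,1]$ that have densities satisfying
$$1-\gamma\le f_i\le1+\gamma,\qquad f_1+\dots+f_n=n.$$

**Theorem 4.** *Let $2\le k\le n-1$, let $g$ be a Lipschitz distortion, and let $\gamma\in(0,1/n]$. There are $c,c',\varepsilon_0>0$, depending only on $n,k,g,\gamma$, such that the following hold for each problem in (8) and all $\varepsilon\in(0,\varepsilon_0)$.*

*(i) Some family of at most $\exp(c'/\varepsilon)$ copulas is $\varepsilon$-optimal on the class of all marginals on $[0,1]$.*

*(ii) Every family that is $\varepsilon$-optimal on $\mathcal U_\gamma$ has at least $\exp(c/\varepsilon)$ members.*

*Proof.* We have $\rho_g(1-Y)=1-\rho_{g^*}(Y)$, where $g^*(u)=1-g(1-u)$ is again a Lipschitz distortion. The reflection $x\mapsto1-x$ preserves $\mathcal U_\gamma$ and exchanges the ranks $k$ and $n-k+1$. So it suffices to treat the infimum.

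(i) Let $N=\lceil8nL_g/\varepsilon\rceil$. Replace each quantile function $Q$ by $u\mapsto\lfloor NQ(\lfloor Nu\rfloor/N)\rfloor/N$ on $[0,1)$, with the convention $Q(0)=0$. The $L^1$ error is at most $2/N$, and there are at most $\binom{2N}{N}\le4^N$ resulting functions.

We have $|x_{(k)}-y_{(k)}|\le\sum_i|x_i-y_i|$ and $|\rho_g(Y)-\rho_g(Y')|\le L_g\mathbb E|Y-Y'|$. Thus rounding changes the objective by at most $\varepsilon/4$ under every copula. Choose an $\varepsilon/2$-optimal copula for each of the at most $4^{nN}$ rounded tuples. The resulting family is $\varepsilon$-optimal.

(ii) We choose marginals at random and show that a fixed copula is exponentially unlikely to be nearly optimal for them.

(a) We first identify the optimum. Let $\mathbf F\in\mathcal U_\gamma$. Since $k(1+\gamma)\le n$, we have $\mathbf F(t)\in R_k$ for $0\le t\le k/n$. The distribution bound is therefore $G(t)=1\wedge(nt/k)$ on $[0,1]$.

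One coupling attains $G$ at all thresholds (Rychlik, 1995). To construct it, draw $\tau$ uniformly from $[0,k/n]$. The numbers $kf_i(\tau)/n$ lie in $[0,1]$ and sum to $k$, so they are the inclusion probabilities of a random $k$-subset $J$ of $[n]$. Set $X_i=\tau$ for $i\in J$. For $i\notin J$, draw $X_i$ from $F_i$ conditioned on $(k/n,1]$. Then $X_i\sim F_i$ and $X_{(k)}=\tau\sim G$.

It follows that a copula $C$ exceeds the infimum by
$$\mathrm{err}(C,\mathbf F)=\int_0^1\Big[g\big(1-G(t)+\delta_k(C,\mathbf F(t))\big)-g\big(1-G(t)\big)\Big]\mathrm dt.\tag{9}$$
Since $g$ is Lipschitz and nonconstant, $g'(u)>0$ on a subset of $(0,1)$ of positive measure. At each such $u$, the ratio $(g(u+a)-g(u))/a$ has a positive infimum over $0<a\le1-u$. Hence there are $\kappa>0$ and a set $E\subseteq(0,k/n)$ of measure $\mu>0$, depending only on $n,k,g$, such that the integrand in (9) is at least $\kappa\,\delta_k(C,\mathbf F(t))$ for $t\in E$.

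(b) Next, we define the random marginals. Fix an integer $m\ge1$ and put $I_j=[(j-1)/m,j/m]$. Let $\psi(t)$ be the distance from $t$ to $\Gamma_m$. Let $\boldsymbol\xi^1,\dots,\boldsymbol\xi^m$ be independent and uniform on the $(n-1)$-dimensional polytope
$$\Xi=\Big\{\boldsymbol\xi\in[-\gamma,\gamma]^n:\sum_i\xi_i=0\Big\}.$$
Set
$$\mathbf F(t)=(t,\dots,t)+\psi(t)\boldsymbol\xi^j,\qquad t\in I_j.$$
Then $\mathbf F\in\mathcal U_\gamma$, and $\mathbf F(t)\in I_j^n$ for $t\in I_j$. The set $E'=\{t\in E:\psi(t)\ge\mu/(4m)\}$ has measure at least $\mu/2$.

(c) Fix $C$ and $\eta>0$, and let $A=\{\mathbf p\in R_k:\delta_k(C,\mathbf p)\le\eta\}$. We bound the time that $\mathbf F$ spends in $A$.

Suppose that $\mathbf p,\mathbf p'\in A$ differ only in coordinate $i$. With probability $|p_i-p_i'|$, the counts $S(\mathbf p)$ and $S(\mathbf p')$ differ by one. Since $k\ge2$, they then cannot both lie in $\{0,k\}$. By (6), $|p_i-p_i'|\le2k\eta$. Fubini's theorem gives
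$$\mathrm{vol}_n(A\cap I_j^n)\le2k\eta\,m^{1-n}.$$

Let $Y_j$ be $m$ times the measure of $\{t\in E'\cap I_j:\mathbf F(t)\in A\}$. The $Y_j$ are independent and take values in $[0,1]$. For fixed $t\in E'$, the vector $\mathbf F(t)$ has density at most $(4m/\mu)^{n-1}/\mathrm{vol}_{n-1}(\Xi)$ on the hyperplane $\sum_ip_i=nt$. Integrating over these parallel hyperplanes yields
$$\mathbb E[Y_j]\le m\,\frac{(4m/\mu)^{n-1}}{\mathrm{vol}_{n-1}(\Xi)}\,\mathrm{vol}_n(A\cap I_j^n)\le Km\eta,\qquad K=\frac{2k(4/\mu)^{n-1}}{\mathrm{vol}_{n-1}(\Xi)}.$$

(d) Take $\eta=\mu/(8Km)$, so that $\mathbb E[Y_j]\le\mu/8$. Hoeffding's inequality gives
$$\mathbb P\Big(\frac1m\sum_{j=1}^mY_j\ge\frac\mu4\Big)\le\exp(-m\mu^2/32).$$
Outside this event, the defect exceeds $\eta$ on a subset of $E'$ of measure greater than $\mu/4$. By step (a),
$$\mathrm{err}(C,\mathbf F)>\frac{\kappa\eta\mu}4=\frac{a_0}m,\qquad a_0=\frac{\kappa\mu^2}{32K}.$$
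For $\varepsilon<a_0$, choose $m=\lfloor a_0/\varepsilon\rfloor\ge a_0/(2\varepsilon)$. Each copula then has error at most $\varepsilon$ with probability at most $\exp(-m\mu^2/32)$. By a union bound, an $\varepsilon$-optimal family has at least $\exp(m\mu^2/32)$ members. ∎

These counts also limit exact parametric solutions. By a *$d$-parameter family* we mean a family $\{C_\theta:\theta\in\Theta\}$ in which $\Theta\subseteq\mathbb R^d$ is bounded and $\theta\mapsto C_\theta$ is Lipschitz for the supremum norm.

**Corollary 2.** *(i) The least $d$ for which a $d$-parameter family attains $b_k(\mathbf p)$ at every $\mathbf p\in[0,1]^n$ is $\lfloor(n-1)/2\rfloor$ for $k=1$, and $\lceil n/2\rceil$ for $2\le k\le n-1$.*

*(ii) Under the assumptions of Theorem 4, and for either problem in (8), no $d$-parameter family with finite $d$ contains an optimizer for every $\mathbf F\in\mathcal U_\gamma$.*

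*Proof.* Proposition 1 gives a family with $h$ parameters. For $k=1$, Lemma 1 allows us to restrict $\mathbf w$ to $\Delta_h$, which leaves $h-1$ parameters.

Conversely, by inclusion–exclusion, $\mathbb P(S(\mathbf p)\ge k)$ is a linear combination of values of $C$ with coefficients depending only on $n$ and $k$. It is therefore Lipschitz in $C$, uniformly in $\mathbf p$. The same holds for $\rho_g(X^C_{(k)})$, uniformly in the marginals on $[0,1]$. If a $d$-parameter family is exact, a net in $\Theta$ thus gives $O(\varepsilon^{-d})$ copulas with accuracy $\varepsilon$. Theorems 1, 3 and 4 complete the proof. ∎

## 7 Conclusion

Pairing the coordinates halves the number of parameters in the constructions of LSW, up to rounding, and no Lipschitz family with a bounded parameter set does better. For the mean and ES at intermediate ranks, the least number of copulas grows exponentially in $1/\varepsilon$. This happens even for nearly uniform marginals, where a stochastically extremal coupling exists and the optimal value is explicit.

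Our bounds are uniform in $n$ only at the extreme ranks. The dependence on $n$ of the constants in Theorems 3 and 4 remains open.
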